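# Node Orderings and the Stability of Prior Compromise in Gaussian Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior compromise among Bayes nets is reached by reversing arcs until the nets share a node ordering, and then averaging them one node at a time. This paper asks whether the result resembles the nets that went into it, and whether the ordering can be chosen so that it does. We answer both questions for zero-mean Gaussian nets. Suppose that two authors agree, within a factor $K>1$, on the variance of every linear combination of $n$ nodes. Their compromise can overstate a variance by a factor exponential in $n$. When regression coefficients are averaged equally and noise variances are shared, the worst case is $\Theta_K(\gamma^n)$, where $1/\gamma$ is the elliptic modulus of nome $1/K$. If the number of authors is fixed and their covariance matrices have eigenvalues in a fixed positive interval, however, some ordering keeps the distortion of every weighted compromise bounded independently of $n$. The distortion then vanishes linearly with the authors' disagreement. Without the eigenvalue condition, all orderings can fail at once.

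## 1 INTRODUCTION

A Bayes net specifies a joint distribution through one conditional distribution per node. This modularity suggests an easy way to reconcile several nets: put them on a common structure, and settle each node separately. Matzkevich and Abramson called the result a *prior compromise*, and supplied an algorithm, FUSE_DAGS, that builds the common structure by graph union and arc reversal [8]. Their algorithm takes its node ordering from the input graphs and never consults the numbers. For each author this is harmless, since arc reversal does not change her distribution. It does change the compromise.

Earlier work touches this point from several sides. Pennock and Wellman showed by example that node-by-node averaging depends on the ordering, and argued that every unanimous, nondictatorial rule of this kind must do so [12]. They did not measure the effect. Peña studied the choice of ordering, but with the aim of minimizing the number of parameters [11]. Córdoba, Bielza and Larrañaga examined the fusion of Gaussian nets experimentally [3]. In speech coding, it has long been known that interpolating the coefficients of two stable autoregressions can produce an unstable one [1].

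The closest mathematical results concern the Cholesky factorization, which is what converts a covariance matrix into a Gaussian net. The spectral-norm perturbation bounds of Drmač, Omladič and Veselić [4], and of Edelman and Mascarenhas [5], contain a factor $\log n$. This factor reflects the cost of taking the triangular part of a matrix [6]. Oswald and Zhou showed that a suitable permutation removes the logarithm from that linear operation [10]. They did so by recursive use of the paving theorem of Marcus, Spielman and Srivastava [7]. Their result addresses the first-order behavior of Cholesky factors near the identity, which in our setting means authors who regard all nodes as almost independent.

In this paper, we ask whether arcs can be reversed so as to keep the compromise near its authors. Section 2 makes the question precise. Section 3 finds the exact exponential rate at which a bad ordering can inflate variances, for two equally weighted authors who share their noise variances and average their coefficients (Theorem 1). Section 4 shows that any fixed number of well-conditioned nets admit an ordering whose distortion does not grow with $n$ (Theorem 2). The nodes need not be nearly independent, and the authors need not be close. The same theorem removes the logarithm from the perturbation bound for the full, nonlinear factorization. Section 4 also shows that the conditioning hypothesis cannot be dropped (Theorem 3). To our knowledge, all three theorems are new.

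## 2 COMPROMISE AND DISCREPANCY

There are $m\ge2$ authors and a set $V$ of $n$ real-valued nodes. Author $i$ believes that $X=(X_v)_{v\in V}$ is Gaussian with mean zero and positive definite covariance $\Sigma_i$. Once $V$ is ordered, her net regresses each node on the earlier ones [13]. In matrix form,
$$U_i\Sigma_iU_i^T=D_i ,$$
where $U_i$ is unit lower triangular and $D_i$ is diagonal. The matrix $I-U_i$ holds her regression coefficients, and $D_i$ holds her noise variances. Both are uniquely determined by $\Sigma_i$ and the ordering, and both depend continuously on $\Sigma_i$.

Every consensus DAG is consistent with some ordering, and its missing arcs are simply zero coefficients. Conversely, any ordering can be reached by interchanging consecutive nodes and reversing the arc, if any, between them. It therefore suffices to discuss orderings.

Give author $i$ the weight $\lambda_{iv}\ge0$ at node $v$, where $\sum_i\lambda_{iv}=1$, and let $\Lambda_i$ be the diagonal matrix of her weights. There are two natural ways to average.

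- The *parameter compromise* is the Gaussian net with $\bar U=\sum_i\Lambda_iU_i$ and $\bar D=\sum_i\Lambda_iD_i$. Its covariance is $\bar\Sigma=\bar U^{-1}\bar D\,\bar U^{-T}$.
- The *density compromise* gives each node the weighted average of the authors' conditional densities. This is the rule illustrated in [8]. We denote its covariance by $\hat\Sigma$.

Write $A\preceq B$ if $B-A$ is positive semidefinite, and let $\|\cdot\|$ be the spectral norm. The *discrepancy* between two covariances $\Sigma$ and $\Sigma'$ is the least $K$ for which $K^{-1}\Sigma\preceq\Sigma'\preceq K\Sigma$. The *inflation* of a compromise with covariance $\Sigma'$ is the least $W$ for which $\Sigma'\preceq W\Sigma_1$. Neither quantity changes under an invertible linear change of variables.

The following lemma lets us work with parameter compromises alone.

**Lemma 1** *For any ordering and weights, $\hat\Sigma\succeq\bar\Sigma$. Moreover, $\hat\Sigma$ is a convex combination of covariances of parameter compromises in the same ordering.*

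*Proof:* Under the density compromise, coordinate $v$ of $\bar UX$ has conditional mean zero and conditional variance at least $\bar D_{vv}$, given the earlier nodes. Thus $\bar U\hat\Sigma\bar U^T$ is diagonal and dominates $\bar D$, which proves the first claim.

For the second, expand the product of the averaged densities. The result is a mixture, over all ways of assigning one author to each node, of the corresponding zero-mean Gaussian nets. Each of these is a parameter compromise with weights in $\{0,1\}$. □

We also need some standard facts about conditional covariances. For a positive definite $C$ and disjoint $A,S\subseteq V$, let $C(A|S)=C_{AA}-C_{AS}C_{SS}^{-1}C_{SA}$. Then $x^TC(A|S)x$ is the minimum of $z^TCz$ over the vectors $z$ supported on $A\cup S$ with $z_A=x$. It follows that
$$C\preceq tC'\ \Longrightarrow\ C(A|S)\preceq t\,C'(A|S),\tag{1}$$
and, with the block inversion formula, that
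$$\big((C^{-1})_{AA}\big)^{-1}=C(A\,|\,V\setminus A)\preceq C(A|S)\preceq C_{AA}.\tag{2}$$

## 3 THE PRICE OF A BAD ORDERING

### 3.1 PRELIMINARIES

Consider two equally weighted authors with $D_1=D_2=D$. Put
$$Y=D^{-1/2}U_1X,\qquad T=D^{-1/2}U_2U_1^{-1}D^{1/2},\qquad M=(I+T)/2 .$$
The covariance of $Y$ is $I$ for the first author, $T^{-1}T^{-T}$ for the second, and $M^{-1}M^{-T}$ for the parameter compromise. Fix $K>1$, and let $R=\sqrt K$. The authors have discrepancy at most $K$ exactly when
$$\|T\|\le R\quad\text{and}\quad\|T^{-1}\|\le R,\tag{3}$$
and the inflation is $\|M^{-1}\|^2$. The matrix $T$ is unit lower triangular. Every such matrix arises, by taking $U_1=D=I$ and $U_2=T$.

We must therefore bound the resolvent at $-1$ of a matrix whose only eigenvalue is $1$. We use the classical method of Blaschke products and model operators (see [9] for the disk), carried out on the annulus
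$$\mathcal A=\{z:1/R\le|z|\le R\}.$$
Badea, Beckermann and Crouzeix [2] proved that if $T$ satisfies (3), then every $f$ holomorphic near $\mathcal A$ satisfies
$$\|f(T)\|\le(2+2/\sqrt3)\max_{\mathcal A}|f|\le4\max_{\mathcal A}|f|.\tag{4}$$

The growth rate will be
$$\gamma=\gamma(K)=\frac{\sqrt K}{4}\prod_{j\ge1}\left(\frac{1+K^{1-2j}}{1+K^{-2j}}\right)^4 .$$
It comes from a classical elliptic function, whose properties we verify directly.

**Lemma 2** *There is a function $\Phi$, holomorphic near $\mathcal A$ and with real Laurent coefficients, such that $|\Phi|=1$ on the boundary of $\mathcal A$, the only zero of $\Phi$ in $\mathcal A$ is a double zero at $1$, and $\Phi(-1)=1/\gamma$. In particular, $\gamma>1$.*

*Proof:* Let $q=1/K$, and define
$$\theta(z)=\prod_{j\ge0}(1-q^{2j}z)(1-q^{2j+2}/z),\qquad \Phi(z)=-\frac{\sqrt q}{z}\cdot\frac{\theta(z)^2}{\theta(qz)^2}.$$
The zeros of $\Phi$ in the punctured plane are the even powers of $q$, and its poles are the odd powers. All are double. Substitution gives $\Phi(-1)=1/\gamma$.

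The product shows that $\theta(q^2z)=\theta(1/z)=-\theta(z)/z$ and $\theta(q/z)=\theta(qz)$. Hence $\Phi(1/z)=\Phi(z)$ and $\Phi(qz)\Phi(z)=1$. If $|z|=R$, then $\bar z=1/(qz)$, and so
$$\overline{\Phi(z)}=\Phi(\bar z)=\Phi(qz)=1/\Phi(z).$$
The symmetry $z\mapsto1/z$ handles the inner circle. Finally, the maximum principle gives $\gamma>1$. □

### 3.2 THE EXACT RATE

**Theorem 1** *Let $W_n(K)$ be the supremum of the inflation of the equally weighted parameter compromise, taken over all pairs of $n$-node Gaussian nets with a common ordering, common noise variances, and discrepancy at most $K$. Then*
$$\frac{\gamma^{\,n-1}-1}{K}\ \le\ W_n(K)\ \le\ \frac{256\,\gamma^{\,n+1}}{(1-K^{-1/2})^2}.$$
*The lower bound is witnessed by a pair with $\Sigma_1=I$, and it also holds for the density compromise of that pair.*

*Proof:* For the upper bound, let $h=\lceil n/2\rceil$ and
$$f(z)=\frac{2\big(1-\gamma^h\Phi(z)^h\big)}{1+z}.$$
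The numerator vanishes at $-1$, so $f$ is holomorphic near $\mathcal A$. Since $(T-I)^n=0$ and $\Phi^h$ vanishes to order at least $n$ at $1$, we have $\Phi(T)^h=0$. Thus $f(T)=M^{-1}$. On the boundary of $\mathcal A$ we have $|1+z|\ge1-1/R$, and so $|f|\le4\gamma^h/(1-1/R)$. By (4) and the maximum principle, $\|M^{-1}\|\le16\gamma^h/(1-1/R)$. Squaring gives the bound.

The lower bound is trivial for $n=1$, so let $n\ge2$ and $h=\lfloor n/2\rfloor$. Let $\mathcal H$ be the Hilbert space of real Laurent series $f=\sum_j f_jz^j$ with
$$\|f\|^2=\sum_j f_j^2\,(K^j+K^{-j})<\infty .$$
For $f$ holomorphic near $\mathcal A$, this is the sum of the means of $|f|^2$ on the two boundary circles. Values and derivatives at $\pm1$ are continuous functionals on $\mathcal H$. The operator $Z$ of multiplication by $z$ satisfies $\|Z\|,\|Z^{-1}\|\le R$.

Let $\mathcal H_n$ consist of the functions that vanish to order at least $n$ at $1$. It is closed, has codimension $n$, is invariant under $Z$ and $Z^{-1}$, and contains the range of $(Z-I)^n$. Let $T$ be the restriction of the adjoint $Z^*$ to the $n$-dimensional space $\mathcal H_n^\perp$. Then $T$ satisfies (3), and $(T-I)^n=0$. In a suitable orthonormal basis, $T$ is therefore unit lower triangular. It thus defines an admissible pair with $\Sigma_1=I$.

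Let $k\in\mathcal H$ represent evaluation at $-1$, so that $Z^*k=-k$. If $f\in\mathcal H_n$ is a Laurent polynomial, then Lemma 2 gives $f=\Phi^hg$, with $g$ holomorphic near $\mathcal A$ and $\|g\|=\|f\|$. Hence
$$|\langle f,k\rangle|=\gamma^{-h}|g(-1)|\le\gamma^{-h}\|k\|\,\|f\|.$$
Such polynomials are dense in $\mathcal H_n$, because Laurent polynomials are dense in $\mathcal H$ and $\mathcal H_n$ is closed and of finite codimension. Write $k=k'+k''$, with $k'\in\mathcal H_n^\perp$ and $k''\in\mathcal H_n$. We have shown that $\|k''\|\le\gamma^{-h}\|k\|$. Consequently,
$$\|k'\|^2\ge(1-\gamma^{-2h})\|k\|^2,\qquad \|(I+T)k'\|=\|(I+Z^*)k''\|\le2R\,\gamma^{-h}\|k\|.$$
These inequalities give $\|M^{-1}\|^2\ge(\gamma^{2h}-1)/K$, and $2h\ge n-1$. Lemma 1 transfers the bound to the density compromise. □

The number $1/\gamma$ is Jacobi's elliptic modulus for the nome $1/K$. His imaginary transformation [14, Chapter 21] yields
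$$\gamma=1+(8+o(1))\,e^{-\pi^2/\ln K}\qquad(K\downarrow1).$$
Exponential growth is therefore possible at every level of disagreement, although it is very slow when the authors are very close.

At moderate levels it is rapid. For instance, $\gamma(10)\approx1.116$. Since the largest eigenvalue of a covariance matrix is at most its trace, there are two $200$-node nets that give every node a variance of at most $10$, and whose compromise gives some node a variance above $10^6$.

If the noise variances differ, then by (1) they differ by at most a factor $K$. Replacing $D_2$ by $D_1$ changes each of $\Sigma_2$ and $\bar\Sigma$ by at most that factor. The inflation of the parameter compromise is thus at most $K\,W_n(K^2)$.

## 4 STABLE ORDERINGS

The nets of Theorem 1 already share an ordering, so a purely topological method has no reason to reverse any of their arcs. Yet their covariances have eigenvalues in $[1/K,K]$, and we now show that reversing arcs can repair every such example. Until Section 4.5 we assume, after a common rescaling, that
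$$I\preceq\Sigma_i\preceq\kappa I\qquad(i=1,\dots,m).$$

### 4.1 PRELIMINARIES

- For a square matrix $G$, let $\operatorname{diag}G$ be its diagonal part, and let $\operatorname{off}G=G-\operatorname{diag}G$. Note that $\|\operatorname{off}G\|\le2\|G\|$.

- A coloring of $V$ *paves* a symmetric matrix $G$ if $\|(\operatorname{off}G)_{AA}\|\le\frac15\|\operatorname{off}G\|$ for every color class $A$. The paving theorem [7, Theorem 6.1] implies that every symmetric matrix, of any size, can be paved with $30^4$ colors. By common refinement, any $3m$ such matrices can be paved simultaneously with $r=30^{12m}$ colors. All that matters is that $r$ depends only on $m$.

- A matrix $C$ is *$\delta$-diagonal*, with *witness* $\Theta$, if $\Theta$ is a positive diagonal matrix and $\Theta\preceq C\preceq(1+\delta)\Theta$.

- Given a positive definite $C$ and a coloring by $1,\dots,r$, define the *sweep matrix* $E$ as follows. For each color class $A$, let $S$ be the set of nodes of smaller color, and put
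$$\beta=C_{AS}C_{SS}^{-1},\qquad (EX)_A=X_A-\beta X_S .$$
If $X$ has covariance $C$, the residuals of different classes are uncorrelated. Thus $ECE^T$ is block diagonal, with blocks $C(A|S)$.

### 4.2 INFORMAL STATEMENT

Errors compound along long chains of influence. We therefore seek an ordering made of a bounded number of consecutive blocks, within each of which the nodes have little influence on one another.

Recursive paving, as used by Oswald and Zhou [10], suggests itself. It faces a circularity, however. The matrix that matters within a block is its covariance *conditional on the earlier blocks*, and this is unknown until the blocks have been chosen. Conditioning can create strong dependence among nodes that were independent.

The remedy is to pave the covariance and its inverse together. By (2), this traps every conditional covariance of a block between two diagonal matrices, whatever the conditioning set may be. The two diagonals need not be close. The argument behind Kantorovich's inequality shows, however, that they are closer than the previous bounds were. Each round halves the gap, and a number of rounds independent of $n$ makes it small.

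### 4.3 THE ALGORITHM

**algorithm ORDER_NODES**

**INPUT:** Covariances $\Sigma_1,\dots,\Sigma_m$ with eigenvalues in $[1,\kappa]$.

**OUTPUT:** An ordering of $V$.

**begin ORDER_NODES** (steps involving $i$ are performed for every author)

1. $\delta\leftarrow\kappa-1$; $C_i\leftarrow\Sigma_i$; $\Theta_i\leftarrow I$; give every node an empty label
2. **do until** every $C_i$ is diagonal
3. &emsp; $G_i\leftarrow\Theta_i^{-1/2}C_i\Theta_i^{-1/2}$; $H_i\leftarrow(1+\delta)G_i^{-1}$
4. &emsp; choose one $r$-coloring that paves every $G_i$, $H_i$ and $C_i-C_1$
5. &emsp; append each node's color to its label
6. &emsp; $E_i\leftarrow$ the sweep matrix of $C_i$; $C_i\leftarrow E_iC_iE_i^T$
7. &emsp; $\Theta_i\leftarrow(1+\delta)\,\Theta_i\,(\operatorname{diag}H_i+\frac{\delta}{5}I)^{-1}$
8. &emsp; $\delta\leftarrow\delta/2$
9. **enddo**
10. sort the nodes lexicographically by label, breaking ties arbitrarily

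**end ORDER_NODES**

Line 4 relies on an existence theorem, and may be carried out by exhaustive search. We make no claim of polynomial running time.

### 4.4 PROOF OF CORRECTNESS

Number the rounds $j=0,1,\dots$. Let $C_i^{(j)}$ be the value of $C_i$ after $j$ rounds, and let $E_i^{(j)}$ be the sweep matrix applied to it. A *$j$-cell* is a maximal set of nodes whose labels agree after $j$ rounds. There are at most $r^j$ such cells. Repeated use of (1) gives
$$I\preceq C_i^{(j)}\preceq\kappa I.\tag{5}$$

**Lemma 3** *Whenever line 2 is reached, $C_i$ is $\delta$-diagonal with witness $\Theta_i$.*

*Proof:* This holds initially. Assume that it holds at the start of a round, and drop the subscript $i$. The matrices $G$ and $H$, and hence their diagonal parts, lie between $I$ and $(1+\delta)I$. Thus $\|\operatorname{off}G\|,\|\operatorname{off}H\|\le\delta$. Put $g_v=G_{vv}+\delta/5$ and $h_v=H_{vv}+\delta/5$. For any color class $A$ and any $S$ disjoint from it, paving and (2) give
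$$\operatorname{diag}\Big(\frac{1+\delta}{h_v}\Big)_{v\in A}\ \preceq\ G(A|S)\ \preceq\ \operatorname{diag}(g_v)_{v\in A}.$$
Since $x+(1+\delta)/x\le2+\delta$ on $[1,1+\delta]$, we have $G+H\preceq(2+\delta)I$. Hence $g_v+h_v\le2+1.4\delta$. The ratio of the upper diagonal to the lower one is therefore
$$\frac{g_vh_v}{1+\delta}\le\frac{(1+0.7\delta)^2}{1+\delta}\le1+\frac\delta2 .$$
The blocks of the new $C$ are $\Theta_{AA}^{1/2}\,G(A|S)\,\Theta_{AA}^{1/2}$. So the new $C$ is $(\delta/2)$-diagonal, with the witness computed in line 7. □

**Lemma 4** *The algorithm halts after some finite number $J$ of rounds. In the ordering that it returns,*
$$U_i=E_i^{(J-1)}\cdots E_i^{(0)}.$$
*An off-diagonal entry $(v,u)$ of $E_i^{(j)}$ is nonzero only if $u$ and $v$ share a $j$-cell and $u$ lies in an earlier $(j+1)$-cell than $v$. Any product of consecutive factors of $U_i$ has norm at most $\sqrt\kappa$.*

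*Proof:* Suppose that $C_i^{(j)}$ is block diagonal over the $j$-cells, as it trivially is for $j=0$. The sweep then acts within each $j$-cell separately. This gives the stated pattern for $E_i^{(j)}$, and makes $C_i^{(j+1)}$ block diagonal over the $(j+1)$-cells.

If the loop ran forever, the cells would eventually stop splitting. From then on every sweep matrix would be $I$, and every $C_i$ would be constant. By Lemma 3, $C_i$ would be $\delta$-diagonal for arbitrarily small $\delta$, and hence diagonal. This is a contradiction.

The displayed product is unit lower triangular in the final ordering, and it transforms $\Sigma_i$ into the diagonal matrix $C_i^{(J)}$. By uniqueness, it equals $U_i$. Finally, a product $F$ of consecutive factors satisfies $FC_i^{(j)}F^T=C_i^{(l)}$ for some $j$ and $l$. Thus (5) gives $FF^T\preceq\kappa I$. □

**Theorem 2** *For each $m$ there is a constant $c$ with the following property. Let $\Sigma_1,\dots,\Sigma_m$ be covariance matrices, of any common size, with eigenvalues in $[1,\kappa]$. In the ordering returned by ORDER_NODES, the following statements hold for both kinds of compromise and for all weights.*

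*(a) The discrepancy between the compromise and each author is at most $\exp((2\kappa)^c)$.*

*(b) If the authors' pairwise discrepancies are at most $1+\varepsilon$, then $\|U_i-U_1\|\le c\kappa^6\varepsilon$ for every $i$. If also $c\kappa^7\varepsilon\le1$, then the discrepancy between the compromise and each author is at most $1+c\kappa^7\varepsilon$.*

*Proof:* Bounds on the discrepancy from a given author are preserved by convex combinations. By Lemma 1, it therefore suffices to treat the parameter compromise.

Put $b_j=\kappa^22^{-j}$. In round $j$ we have $\delta\le\kappa2^{-j}$ and $\Theta_i\preceq\kappa I$, so that $\|C_i-\Theta_i\|\le b_j$. The block $(C_i)_{AS}$ is a submatrix of $C_i-\Theta_i$, and $\|((C_i)_{SS})^{-1}\|\le1$. Each regression block $\beta_i$ of that round thus has norm at most $b_j$. Since $E_i^{(j)}-I$ consists of at most $r$ such blocks of rows,
$$\|\beta_i\|\le b_j,\qquad\|E_i^{(j)}-I\|\le\sqrt r\,b_j.\tag{6}$$

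*Part (a).* Let $j$ be the least integer with $2^j\ge8m\sqrt r\,\kappa^2$, or let $j=J$ if that is smaller. The $j$-cells are consecutive intervals of the ordering, and their number $N$ satisfies
$$N\le r^j\le(16m\sqrt r\,\kappa^2)^{\log_2r}.$$
Write $U_i=F_iF_i'$, where $F_i'$ is the product of the sweep matrices of rounds $0,\dots,j-1$. By Lemma 4, $F_i$ is block diagonal over the $j$-cells, while $F_i'$ is block lower triangular with identity diagonal blocks. Hence $F_i$ is the block diagonal part of $U_i$. By (6) and the choice of $j$,
$$\|F_i-I\|\le\prod_{l=j}^{J-1}(1+\sqrt r\,b_l)-1\le e^{1/(4m)}-1\le\frac1{2m}.$$
The block diagonal part $F=\sum_i\Lambda_iF_i$ of $\bar U$ therefore satisfies $\|F-I\|\le1/2$, and so $\|F^{-1}\|\le2$.

Lemma 4 also gives $\|\bar U\|\le m\sqrt\kappa$. The matrix $L=F^{-1}\bar U-I$ thus has norm at most $x=3m\sqrt\kappa$. It is strictly block lower triangular, so $L^N=0$. Consequently,
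$$\|\bar U^{-1}\|\le2(1+x+\dots+x^{N-1})\le x^N .$$
Since $I\preceq\bar D\preceq\kappa I$, we obtain
$$(m^2\kappa)^{-1}I\preceq\bar\Sigma\preceq\kappa x^{2N}I .$$
The discrepancy from any author is at most $\kappa^2x^{2N}$. This is at most $\exp((2\kappa)^c)$ when $c$ is large enough in terms of $m$.

*Part (b).* Fix $i$, and put $\Delta_j=C_i^{(j)}-C_1^{(j)}$ and $o_j=\|\operatorname{off}\Delta_j\|$. By (1), sweeping does not increase discrepancy. Together with (5), this gives $\|\Delta_j\|\le\varepsilon\kappa$ for every $j$.

Consider a color class $A$ of round $j$, with earlier nodes $S$, and write $\Delta$ for the restriction of $\Delta_j$ to $S\cup A$. Two identities hold:
$$(\beta_i-\beta_1)(C_i)_{SS}=\Delta_{AS}-\beta_1\Delta_{SS},\tag{7}$$
$$C_i(A|S)-C_1(A|S)=[-\beta_i\ \ I]\;\Delta\;[-\beta_1\ \ I]^T.\tag{8}$$
Both follow from the relation $[-\beta\ \ I]\,C=[\,0\ \ C(A|S)\,]$, which holds on $S\cup A$ for each author.

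By (6), the right side of (8) differs from $\Delta_{AA}$ by a matrix of norm at most $\varepsilon\kappa(2b_j+b_j^2)$. Since the coloring paves $\Delta_j$,
$$o_{j+1}\le\tfrac15o_j+2\varepsilon\kappa(2b_j+b_j^2).$$
Now $o_0\le2\varepsilon\kappa$, $\sum_j b_j\le2\kappa^2$ and $\sum_j b_j^2\le\frac43\kappa^4$. Summing the recurrence gives $\sum_jo_j\le16\varepsilon\kappa^5$.

From (5), (6) and (7), we have $\|E_i^{(j)}-E_1^{(j)}\|\le\sqrt r\,(o_j+\varepsilon\kappa b_j)$. Exchange the factors of $U_i$ for those of $U_1$ one at a time, and bound the products on either side by Lemma 4. This yields
$$\|U_i-U_1\|\le\kappa\sum_j\|E_i^{(j)}-E_1^{(j)}\|\le18\sqrt r\,\kappa^6\varepsilon .$$

Finally, take $c\ge288m\sqrt r$, and suppose that $c\kappa^7\varepsilon\le1$. Put $t=18m\sqrt r\,\kappa^7\varepsilon$, so that $\varepsilon\le t\le1/16$. Let
$$M=D_1^{-1/2}\bar UU_1^{-1}D_1^{1/2}.$$
Since $\|D_1^{-1/2}\|\le1$ and $\|U_1^{-1}D_1^{1/2}\|\le\sqrt\kappa$, we have $\|M-I\|\le t$. The net with parameters $(\bar U,D_1)$ thus has discrepancy at most $(1-t)^{-2}$ from the first author. Replacing $D_1$ by $\bar D$ costs a factor of at most $1+\varepsilon$, by (1). Passing from the first author to another costs at most the same factor. The discrepancy is therefore at most
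$$\Big(\frac{1+t}{1-t}\Big)^2\le1+16t\le1+c\kappa^7\varepsilon .\qquad\square$$

Parts (a) and (b) together bound the discrepancy by $1+C\varepsilon$ for every $\varepsilon$, where $C$ depends only on $m$ and $\kappa$. The ordering is chosen before the weights are, so it remains valid however the authors divide their influence among the nodes.

### 4.5 THE NEED FOR CONDITIONING

One might hope that closeness of the authors would by itself guarantee a good ordering. It does not.

**Theorem 3** *For every $K>1$ and $n\ge2$, there are two Gaussian nets on $n$ nodes, with discrepancy at most $K$, such that in every ordering both equally weighted compromises have inflation at least $(\gamma^{\,n-1}-1)/(2K)$.*

*Proof:* First observe that the parameter compromise commutes with triangular changes of variables. Let $X'=PX$, where $P$ is invertible and lower triangular with diagonal part $\Gamma$. The parameters of $X'$ are $U_i'=\Gamma U_iP^{-1}$ and $D_i'=\Gamma^2D_i$. Hence $\bar\Sigma'=P\bar\Sigma P^T$, and the inflation is unchanged.

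Let $Y_1,\dots,Y_n$ be the nodes of the pair constructed in Theorem 1. For $\tau>0$, define new nodes by
$$X_v=p(\tau v)\quad(v=1,\dots,n),\qquad\text{where}\quad p(s)=\sum_{j=1}^nY_js^{j-1}.$$
This transformation is invertible, so the authors' distributions for $X$ still have discrepancy at most $K$.

Take any ordering $v_1,\dots,v_n$, and let $Y_j'$ be the divided difference of $p$ at $\tau v_1,\dots,\tau v_j$. It is a linear combination of $X_{v_1},\dots,X_{v_j}$ in which the last coefficient is nonzero. By the opening observation, the inflation for $X$ in this ordering equals the inflation for $Y_1',\dots,Y_n'$.

As $\tau\to0$, the divided differences tend to the Taylor coefficients of $p$. That is, $Y'=(I+O(\tau))Y$. By continuity, the inflation tends to that for $Y$, which is at least $(\gamma^{n-1}-1)/K$. There are finitely many orderings, so one small $\tau$ serves for all of them. Lemma 1 covers the density compromise. □

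## 5 AN EXAMPLE

Let the nodes be $X_1,\dots,X_{100}$, with $X_t=0$ for $t\le0$, and let the $\xi_t$ be independent standard Gaussians. The two authors submit
$$X_t=2X_{t-1}-\tfrac43X_{t-2}+\tfrac8{27}X_{t-3}+\xi_t$$
and
$$X_t=-2X_{t-1}-\tfrac43X_{t-2}-\tfrac8{27}X_{t-3}+\xi_t .$$
Their autoregressive polynomials are $(1\mp\frac23z)^3$. Each distribution is obtained from the other by changing the signs of the odd-numbered nodes. The authors thus agree exactly on the variance of every node, and this variance is at most
$$\sum_{k\ge0}\binom{k+2}{2}^2\Big(\frac49\Big)^k<57 .$$

The two DAGs are identical, so FUSE_DAGS reverses nothing. The equally weighted parameter compromise is $X_t=-\frac43X_{t-2}+\xi_t$. It assigns $X_{100}$ the variance $\sum_{k<50}(16/9)^k$, which exceeds $10^{12}$.

Now reverse arcs so that all even nodes precede all odd nodes. (The symmetry lets us find this ordering by hand.) The authors agree on the joint distribution of the even nodes, so the compromise retains it. At an odd node, they agree on the noise variance and on the coefficients of the earlier odd nodes. Their coefficients on the even nodes are opposite, and cancel. The compromise therefore gives the odd nodes the covariance that both authors give them conditionally on the even nodes. Every node now has variance below $57$, although neither author has changed any belief.

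## 6 SUMMARY

The ordering chosen during fusion affects the numerical behavior of a prior compromise as well as its size. For Gaussian nets, a bad ordering can turn any fixed level of disagreement into a distortion exponential in the number of nodes. For a fixed number of well-conditioned nets, some ordering eliminates the dependence on the number of nodes, for all weights at once. For ill-conditioned nets, no such ordering need exist.

Several questions remain. We determined the exact exponential rate only for equally weighted parameter averaging with shared noise variances. We do not know whether the bound in Theorem 2(a) can be made polynomial in $\kappa$. The ordering of Theorem 2 may also add many arcs, and we have not shown how to find it quickly. It would be useful to know when an ordering can be stable, sparse and easy to compute at the same time.

## References

[1] B. S. Atal and S. L. Hanauer. Speech analysis and synthesis by linear prediction of the speech wave. *Journal of the Acoustical Society of America*, 50:637–655, 1971.

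[2] C. Badea, B. Beckermann, and M. Crouzeix. Intersections of several disks of the Riemann sphere as K-spectral sets. *Communications on Pure and Applied Analysis*, 8:37–54, 2009.

[3] I. Córdoba, C. Bielza, and P. Larrañaga. Towards Gaussian Bayesian network fusion. arXiv:1812.00262.

[4] Z. Drmač, M. Omladič, and K. Veselić. On the perturbation of the Cholesky factorization. *SIAM Journal on Matrix Analysis and Applications*, 15:1319–1332, 1994.

[5] A. Edelman and W. F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications*, 2:243–250, 1995.

[6] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–67, 1970.

[7] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

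[8] I. Matzkevich and B. Abramson. The topological fusion of Bayes nets. In *Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5417.

[9] N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Mathematical Journal*, 17:641–682, 2006.

[10] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik*, 135:1207–1220, 2017.

[11] J. M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687, 2011. arXiv:1101.1715.

[12] D. M. Pennock and M. P. Wellman. Graphical representations of consensus belief. In *Uncertainty in Artificial Intelligence*, 1999. arXiv:1301.6732.

[13] R. D. Shachter and C. R. Kenley. Gaussian influence diagrams. *Management Science*, 35:527–550, 1989.

[14] E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*. Cambridge University Press, fourth edition, 1927.
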